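# Epiconvergence, Bregman inequalities and the closed calculi of convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex generalized linear-quadratic functions are stable under sums, positive multiples, affine substitution, partial minimization and epigraphical limits. This work characterizes all larger classes of convex functions with the same stability: they are exactly the classes defined by linear inequalities among Bregman distances. A family of functions generates every convex function if and only if its symmetry coefficients have infimum zero. We then ask how many variables the generators of a proper class must have. In each fixed dimension, a superposition theorem shows that one variable suffices, at the cost of a smaller symmetry coefficient. If the coefficient is held fixed, generators with $(1-o(1))n$ variables are needed to obtain even the functions on $\mathbb R^n$ with condition number $1+\varepsilon$. Consequently, a finite library that can model all well-conditioned convex functions can model all convex functions.

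## 1 Introduction

Convex models are assembled from a library of basic functions by adding, rescaling, substituting affine maps and minimizing out auxiliary variables. Classes that survive these operations underlie conic modelling [2] and computational convex analysis [17]. Planiden and Wang [21] studied one such class, the generalized linear-quadratic functions. They identified it through the Moreau envelope, developed its calculus rules, and proved that it is closed under epiconvergence [21, Section 5.3]. The last property sets it apart from the polyhedral and piecewise linear-quadratic classes, whose epigraphical closures contain every convex function. It leads to the question answered here: which other classes are closed under both the calculus rules and epiconvergence? We call such a class a *calculus*.

The closest earlier results concern two other settings. Hernandez [12] described the classes of Banach spaces that are stable under $\ell_p$-sums and finite representability by homogeneous norm inequalities; see also de la Salle [5]. Cohen, Cooper, Creed, Jeavons and Živný [4] described closed classes of cost functions on a finite set by weighted polymorphisms. We take from these works the principle of separating a cone by linear inequalities. The cone we use is formed from Bregman distances, which play the role of slack matrices for convex functions [9].

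The most important of our inequalities defines the symmetry coefficient $\alpha(f)$. Bauschke, Bolte and Teboulle [1] introduced it to set step sizes in first-order methods. For Legendre functions, its behaviour under sums, conjugation and invertible changes of variable is known, and $\alpha(f)=1$ characterizes quadratics [1, 19]. To our knowledge, its role in what a library can express has not been identified before.

Our results are the following.

1. A class is a calculus if and only if it is defined by linear inequalities among Bregman distances (Theorem 3.5).
2. A library generates every proper, lower semicontinuous, convex function if and only if its symmetry coefficients have infimum zero (Theorem 3.7).
3. For every $n$ and $\beta>0$ there is $\alpha>0$ such that the functions on $\mathbb R$ with coefficient at least $\alpha$ generate all functions on $\mathbb R^n$ with coefficient at least $\beta$ (Theorem 4.6).
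4. For every $\alpha>0$ and $K>1$, the functions of $n-Cn/\log n$ variables with coefficient at least $\alpha$ fail to generate some function on $\mathbb R^n$ with condition number at most $K$, where $C=C(\alpha,K)$ (Theorem 5.4).

The third result is a convex counterpart of Kolmogorov's superposition theorem [15]. The fourth is asymptotically optimal, since $n$ variables suffice when $\alpha\le1/K$. Unlike lower bounds on the size of a lift [9], it allows any number of terms, any number of auxiliary variables, and passage to the limit.

Section 2 fixes notation and lists the facts we cite. Section 3 characterizes the calculi and the universal libraries. Section 4 proves the superposition theorem, and Section 5 the lower bound. Applications appear in Section 6 and closing remarks in Section 7.

## 2 Preliminaries

### 2.1 Notation

We write $\Gamma_0(\mathbb R^n)$ for the proper, convex, lower semicontinuous (lsc) functions on $\mathbb R^n$, and set $\Gamma=\bigcup_{n\ge1}\Gamma_0(\mathbb R^n)$. In every dimension, $q=\frac12\|\cdot\|^2$. The Moreau envelope of $f$ is
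$$e_rf(x)=\inf_y\{f(y)+rq(x-y)\}.$$
The class $\mathcal Q$ of convex generalized linear-quadratic functions consists of the sums of a convex quadratic function and the indicator of an affine subspace.

A function is *regular* if it is finite, differentiable and strongly convex. A finite function $g$ is *$K$-conditioned* if $g-q$ and $Kq-g$ are convex. We write $t_\pm=\max(\pm t,0)$ and $(u\otimes v)(x,y)=u(x)v(y)$. The exponent conjugate to $p$ is $p'$. The value of a constant $C$ may change from line to line.

### 2.2 Moreau envelopes and epiconvergence

**Fact 2.1** ([23, Theorems 1.25, 2.26, 7.37, Proposition 7.4], [22, Theorems 10.8, 25.7]). *Let $f,f_k\in\Gamma_0(\mathbb R^n)$ and $r>0$.*

(i) *The envelope $e_rf$ is finite, convex and differentiable. Each $z$ is uniquely of the form $x+u/r$ with $(x,u)\in\operatorname{gra}\partial f$, and then $e_rf(z)=f(x)+q(u)/r$ and $\nabla e_rf(z)=u$.*

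(ii) *The sequence $f_k$ epiconverges to $f$ if and only if $e_1f_k\to e_1f$ on a dense set. In that case the envelopes and their gradients converge everywhere.*

(iii) *One has $e_kf\uparrow f$. A nondecreasing sequence of lsc functions epiconverges to its supremum.*

**Fact 2.2** ([21, Section 4.5.1]). *A function $f\in\Gamma$ belongs to $\mathcal Q$ if and only if $e_1f$ is quadratic.*

### 2.3 Normed and metric spaces

**Fact 2.3** (Auerbach). *Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.*

**Fact 2.4** (Milman; [20, Chapter 7]). *There is an absolute constant $c$ such that every symmetric convex body in $\mathbb R^d$ has an invertible linear image $V$ for which $V$ and its polar $V^\circ$ are each covered by at most $e^{cd}$ Euclidean unit balls.*

**Fact 2.5** ([11, Proposition 14.5]). *Suppose $S\ge0$ is symmetric, vanishes exactly on the diagonal, and satisfies $S(x,z)\le C(S(x,y)+S(y,z))$. For every $\nu\ge\nu_0(C)$ there is a metric $\varrho$ such that $S$ is comparable to $\varrho^\nu$, with constants depending only on $C$ and $\nu$.*

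### 2.4 Gaussian measure and sampling

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and let $\mathbb E$ denote integration against $\gamma$. Let $H_\kappa$, $\kappa\in\mathbb N_0^n$, be the orthonormal Hermite polynomials. Let $J_j$ be the orthogonal projection onto the span of those of degree $j$, and set $T_w=\sum_jw^jJ_j$.

**Fact 2.6** ([13, Chapters 4 and 5], [7]). *Let $r>2$ and $\theta=\arccos(1-2/r)$.*

(i) *For $0\le w\le1$, $T_w$ is a Markov operator that preserves $\gamma$.*

(ii) *One has $\|H_\kappa\|_{L^r(\gamma)}\le(r-1)^{|\kappa|/2}$.*

(iii) *The operator $T_w$ is a contraction on complex $L^r(\gamma)$ and $L^{r'}(\gamma)$ for every $w$ in the closure of*
$$\Omega=\Big\{w\in\mathbb C:\ |w|<1,\ \Big|\arg\frac{1+w}{1-w}\Big|<\theta\Big\}.$$

**Fact 2.7** ([3, Lemma 3.2.3], [24, Theorem 8.3.23]). *Let $\mathcal U$ consist of the unions of $m$ sets $\{\pi>0\}$, where $\pi$ ranges over a space of polynomials of dimension $\ell$. Its Vapnik–Chervonenkis dimension is at most $V=C\ell m\log(2m)$. For $N$ independent samples from $\gamma$, the expected supremum over $\mathcal U$ of the absolute difference between empirical and true measure is at most $C\sqrt{V/N}$. The constants are absolute.*

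## 3 Calculi and Bregman inequalities

### 3.1 Definitions

**Definition 3.1.** A class $\mathcal C\subseteq\Gamma$ is a *calculus* if it contains $q$ and the affine functions in every dimension, and is closed under the following operations whenever the result belongs to $\Gamma$:

(a) sums and positive multiples;

(b) substitution $f\mapsto f\circ A$, where $A$ is an affine map between Euclidean spaces;

(c) passage from $f$ to the lsc hull of $x\mapsto\inf_yf(x,y)$;

(d) epigraphical limits.

For a *library* $\mathcal F\subseteq\Gamma$, the smallest calculus containing $\mathcal F$ is denoted $\langle\mathcal F\rangle$. The library is *universal* if $\langle\mathcal F\rangle=\Gamma$.

The indicator of an affine subspace $\{Ax=0\}$ is the increasing limit of $kq\circ A$. Hence every calculus contains $\mathcal Q$ and allows minimization under affine equality constraints. It is also closed under Moreau envelopes.

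**Definition 3.2.** For $f\in\Gamma$ and points $a=(x,u)$, $b=(y,v)$ of $\operatorname{gra}\partial f$, the *Bregman distance* is
$$D_f(a,b)=f(x)-f(y)-\langle v,x-y\rangle\ge0.$$
We write $D_f(x,y)$ when $f$ is differentiable. A *Bregman matrix* of $f$ is a matrix $(D_f(a_i,a_j))_{i,j\in E}$, where $E$ is finite and the points $a_i\in\operatorname{gra}\partial f$ need not be distinct.

Given a real matrix $(c_{ij})$, we say that $f$ *satisfies* the inequality
$$\sum_{i,j\in E}c_{ij}D_f(a_i,a_j)\ge0$$
if it holds for all choices of the $a_i$. A *Bregman inequality* is an inequality of this form that is satisfied by $q$. We denote by $\mathcal K_E(\mathcal F)$ the closed convex cone generated by the $E\times E$ Bregman matrices of $q$ and of the members of $\mathcal F$.

The dimension in which $q$ is taken does not matter here. Direct calculation gives
$$D_f(a,b)+D_f(b,a)=\langle x-y,u-v\rangle,\qquad D_{f^*}((u,x),(v,y))=D_f(b,a).\tag{3.1}$$

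### 3.2 Characterization of calculi

**Proposition 3.3.** *The class $\mathcal C$ of all functions that satisfy a given set of Bregman inequalities is a calculus.*

*Proof.* The class contains $q$ and the affine functions, and is closed under positive multiples.

Suppose $f_k\in\mathcal C$ epiconverges to $f\in\Gamma$. For $(x,u)\in\operatorname{gra}\partial f$, set $u_k=\nabla e_1f_k(x+u)$ and $x_k=x+u-u_k$. By Fact 2.1, $(x_k,u_k)\in\operatorname{gra}\partial f_k$ converges to $(x,u)$, and
$$f_k(x_k)=e_1f_k(x+u)-q(u_k)\to f(x).$$
Thus every Bregman matrix of $f$ is a limit of Bregman matrices of the $f_k$. This proves (d).

Fact 2.1(i) also gives
$$D_{e_rf}(x+u/r,\ y+v/r)=D_f(a,b)+D_q(u,v)/r,$$
so $\mathcal C$ is closed under Moreau envelopes. For finite differentiable functions we have $D_{f+g}=D_f+D_g$ and $D_{f\circ A}(x,y)=D_f(Ax,Ay)$. For arbitrary $f,g\in\mathcal C$, it follows that $e_kf+e_kg$ and $(e_kf)\circ A$ belong to $\mathcal C$. They increase to $f+g$ and $f\circ A$, which proves (a) and (b).

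By (3.1), the conjugates of the members of $\mathcal C$ form the class defined by the transposed inequalities. That class is therefore closed under (b). If the function $h$ in (c) belongs to $\Gamma$, then $h^*=f^*(\cdot,0)$ lies in that class, so $h\in\mathcal C$. ∎

For the converse, we build a convex program from an approximate decomposition of a Bregman matrix, much as a lift is built from a factorization of a slack matrix [9].

**Proposition 3.4.** *If every Bregman matrix of $g\in\Gamma_0(\mathbb R^n)$ lies in the corresponding cone $\mathcal K_E(\mathcal F)$, then $g\in\langle\mathcal F\rangle$.*

*Proof.* Take a dense sequence $y_i$ in $\mathbb R^n$, and write $y_i=x_i+u_i$ with $a_i=(x_i,u_i)\in\operatorname{gra}\partial g$. Set $\ell_i=g(x_i)+\langle u_i,\cdot-x_i\rangle$.

Fix $m$ and let $\varepsilon=m^{-2}$. Bregman distances add over separable sums. Hence there are a separable sum $\Phi$ of positive multiples of members of $\mathcal F\cup\{q\}$, and points $b_i=(z_i,w_i)\in\operatorname{gra}\partial\Phi$, such that
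$$|D_\Phi(b_i,b_j)-D_g(a_i,a_j)|\le\varepsilon\qquad(i,j\le m).$$
Let $h_m$ be the lsc hull of
$$x\mapsto\inf_{\lambda\in\mathbb R^m}\Big\{\Phi\Big(\sum_i\lambda_iz_i\Big)+\sum_i\lambda_i\big(g(x_i)-\Phi(z_i)\big)+\varepsilon\|\lambda\|^2:\ \sum_i\lambda_i=1,\ \sum_i\lambda_ix_i=x\Big\}.\tag{3.2}$$
Taking a coordinate vector for $\lambda$ gives $h_m(x_j)\le g(x_j)+\varepsilon$. On the other hand, the subgradient inequality at $b_j$ bounds the objective in (3.2) below by
$$\sum_i\lambda_i\big(g(x_i)-D_\Phi(b_i,b_j)\big)+\varepsilon\|\lambda\|^2\ \ge\ \ell_j(x)+\varepsilon\sum_i(\lambda_i^2-|\lambda_i|)\ \ge\ \ell_j(x)-\frac1{4m}.$$
Thus $h_m$ is proper and belongs to $\langle\mathcal F\rangle$. Since $e_1\ell_j(y_j)=g(x_j)+q(u_j)=e_1g(y_j)$, the two bounds yield
$$-\frac1{4m}\le e_1h_m(y_j)-e_1g(y_j)\le\frac1{m^2}\qquad(j\le m).$$
By Fact 2.1(ii), $h_m$ epiconverges to $g$. ∎

**Theorem 3.5.** *The following hold.*

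(i) *The calculi are exactly the classes defined by sets of Bregman inequalities.*

(ii) *A function $g\in\Gamma$ belongs to $\langle\mathcal F\rangle$ if and only if it satisfies every Bregman inequality satisfied by all members of $\mathcal F$. In that case $g$ is an epigraphical limit of functions of the form (3.2).*

(iii) *A calculus is closed under conjugation if and only if the set of Bregman inequalities valid on it is closed under transposition.*

*Proof.* Necessity in (ii) is Proposition 3.3. Conversely, if $g$ satisfies all these inequalities, the separation theorem places its Bregman matrices in the cones $\mathcal K_E(\mathcal F)$, and Proposition 3.4 applies. Taking $\mathcal F$ to be a calculus, and using Proposition 3.3, gives (i). Statement (iii) follows from (ii) and (3.1). ∎

### 3.3 Universal libraries

We extend the coefficient of [1] from Legendre functions to all of $\Gamma$.

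**Definition 3.6.** The *symmetry coefficient* $\alpha(f)$ is the largest $\alpha\in[0,1]$ such that
$$D_f(b,a)\ge\alpha D_f(a,b)\qquad\forall a,b\in\operatorname{gra}\partial f.$$
We set $\mathcal S_\alpha=\{f\in\Gamma:\alpha(f)\ge\alpha\}$ and $\mathcal S_\alpha^d=\mathcal S_\alpha\cap\Gamma_0(\mathbb R^d)$.

**Theorem 3.7.** *For $0<\alpha\le1$, the class $\mathcal S_\alpha$ is a calculus, closed under conjugation and different from $\Gamma$. Moreover, $\mathcal S_1=\mathcal Q$. A library $\mathcal F$ is universal if and only if $\inf_{f\in\mathcal F}\alpha(f)=0$.*

*Proof.* The first statement follows from Theorem 3.5 and $\alpha(|\cdot|)=0$. If $f\in\mathcal S_1$, then $e_1f+q$ is a Legendre function with coefficient one. It is quadratic by [19, Proposition 3.3], so $f\in\mathcal Q$ by Fact 2.2. The reverse inclusion holds for every calculus.

If the infimum is positive, then $\langle\mathcal F\rangle$ lies in some $\mathcal S_\alpha\ne\Gamma$. Suppose it is zero. For $\varepsilon\in(0,1)$, choose $f\in\mathcal F$, $a=(x,u)$ and $b=(y,v)$ with $D_f(b,a)<\varepsilon D_f(a,b)$. Define
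$$\psi(t)=\frac{f(y+t(x-y))-f(x)-(t-1)\langle u,x-y\rangle}{D_f(a,b)}.$$
Then $\psi\in\langle\mathcal F\rangle$, $\psi\ge0$, $\psi(1)=0$ and $\psi(0)<\varepsilon$. The graph of $\partial\psi$ contains
$$a'=(1,0),\qquad b'=(0,-1-\psi(0)),\qquad c'=(\sqrt\varepsilon,s)$$
for some $s$, and convexity gives $-\sqrt\varepsilon\le s\le0$.

We have $D_\psi(a',b')=1$ and $D_\psi(b',a')<\varepsilon$. By (3.1), the Bregman distances between $c'$ and the other two points are at most $2\sqrt\varepsilon$, in either order. Assign $a'$ to an index $i$, $b'$ to an index $j\ne i$, and $c'$ to all other indices. As $\varepsilon\to0$, the resulting Bregman matrix tends to the matrix with a single entry $1$ at $(i,j)$.

Hence $\mathcal K_E(\langle\mathcal F\rangle)$ contains every nonnegative matrix with zero diagonal. Proposition 3.4 gives $\langle\mathcal F\rangle=\Gamma$. ∎

### 3.4 Properties of functions with positive symmetry coefficient

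Every $f\in\mathcal S_\alpha^d$ is the epigraphical limit of the regular functions $e_kf+q/k\in\mathcal S_\alpha^d$. We may therefore work with regular functions in the next two sections.

Estimates like (i)–(iii) below are familiar from the study of the engulfing property [10]. The packing argument for (iv) goes back to Dudley [6]. We give proofs because we need constants that do not depend on the dimension.

**Lemma 3.8.** *Let $f\in\mathcal S_\alpha^d$ be regular, with $\alpha>0$. Set $p=1+1/\alpha$, $D=D_f$ and $f_x(h)=D(x+h,x)$. There are constants $C,C_0\ge1$, depending only on $\alpha$, such that the following hold.*

(i) *For $\lambda\ge1$, $\lambda^{p'}f_x(h)\le f_x(\lambda h)\le\lambda^pf_x(h)$.*

(ii) *$f_x(-h)\le Cf_x(h)$.*

(iii) *If $m$ and $M$ are the smaller and the larger of $D(x,y)$ and $D(y,z)$, then*
$$|D(x,z)-D(x,y)-D(y,z)|\le Cm^{1/p}M^{1/p'}.$$

(iv) *Let $t>0$ and $0<\varepsilon\le1$. If points $x_1,\dots,x_N$ satisfy $D(x_i,x_0)\le t$, and $D(x_i,x_j)+D(x_j,x_i)\ge\varepsilon t$ for $1\le i<j\le N$, then $N\le(C_0/\varepsilon)^{d/2}$.*

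*Proof.* (i) By (3.1), $\langle\nabla f_x(h),h\rangle=D(x+h,x)+D(x,x+h)$. Since $p'=1+\alpha$, this lies between $p'f_x(h)$ and $pf_x(h)$. Integrate the logarithmic derivative along a ray.

(ii) The three-point identity
$$D(x,z)-D(x,y)-D(y,z)=\langle\nabla f(y)-\nabla f(z),x-y\rangle\tag{3.3}$$
and monotonicity give $D(x-h,x)\le D(x-h,x+h)$. By (i), the latter is at most $2^pD(x,x+h)\le2^p\alpha^{-1}f_x(h)$.

(iii) Let $A=D(x,y)$ and $B=D(y,z)$; we may assume both are positive. We have $f_y^*(\nabla f(z)-\nabla f(y))=B$. Apply the Fenchel–Young inequality at $\pm\lambda(x-y)$. By (i) and (ii), the absolute value of (3.3) is at most
$$\lambda^{-1}\big(C\max(\lambda^p,\lambda^{p'})A+B\big)\qquad(\lambda>0).$$
Take $\lambda=(B/A)^{1/p}$ if $A\le B$, and $\lambda=(B/A)^{1/p'}$ otherwise.

(iv) We may assume that $x_0=0$, $f=f_0$ and $t=1$. Let $V=\{h:f(h)\le1,\ f(-h)\le1\}$. By (ii) and convexity, $x_i\in CV$. Since $f^*(\nabla f(x_i))=D(0,x_i)\le1/\alpha$, the Fenchel–Young inequality gives $\nabla f(x_i)\in pV^\circ$.

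Change variables linearly as in Fact 2.4. The points $x_i+\nabla f(x_i)$ then lie in at most $e^{2cd}$ balls of radius $C+p$. By (3.1) and $\|a+b\|^2\ge4\langle a,b\rangle$, they are $2\sqrt\varepsilon$-separated. Comparing volumes gives $N\le e^{2cd}(1+(C+p)/\sqrt\varepsilon)^d$. ∎

## 4 Superpositions of functions on $\mathbb R$

The indicator of a half-line is universal, so functions of one variable generate everything if no symmetry is required. This section shows that they suffice inside a proper calculus as well, provided that the dimension of the target is fixed.

### 4.1 A polynomial kernel from singular functions

For an even integer $L\ge4$, set $X(s,s')=(s+s')^L-s^L-(s')^L$.

**Lemma 4.1.** *For $0<\eta<1$, let*
$$\kappa_\eta(t,t')=\eta(t-t')^L+(1-\eta)\big[X(t_+,t'_-)-\eta X(t_-,t'_+)\big].$$
*There is $\alpha=\alpha(L,\eta)>0$ such that $(\kappa_\eta(t_i,t_j))_{i,j\in E}\in\mathcal K_E(\mathcal S_\alpha^1)$ for all finite families of real numbers $t_i$.*

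*Proof.* Call a nonzero, nonatomic Radon measure on $\mathbb R$ *$C$-doubling* if adjacent intervals of equal length have masses within a factor $C$. Given two such measures $\mu,\mu'$ with primitives $Z,W$, define a convex function $\varphi$ on $\mathbb R$ by $\varphi'(Z(t))=W(t)$. Then
$$D_\varphi(Z(t),Z(t'))=(\mu\times\mu')(\Delta(t,t')),\tag{4.1}$$
where $\Delta(t,t')$ is the triangle of pairs $(s,s')$ with $s$ between $t$ and $t'$, and $s'$ between $s$ and $t'$. Let $I$ be the interval between $t$ and $t'$. The triangle lies in $I\times I$ and contains a product of two halves of $I$. Hence $\alpha(\varphi)\ge(1+C)^{-2}$.

We use triadic product measures, as in [14]. Let $\xi=3^{-L-1}$. Give each interval $[j,j+1]$, $j\in\mathbb Z$, mass one. Repeatedly divide the mass of an interval among its thirds, in the proportions
$$(\xi,\ 1-2\xi,\ \xi)\ \text{ for }\mu,\qquad\Big(\frac{1-\xi}2,\ \xi,\ \frac{1-\xi}2\Big)\ \text{ for }\mu'.$$
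The two outer proportions agree, so adjacent triadic intervals of equal length have comparable masses. Both measures are therefore doubling. They are also even and $1$-periodic. The product of corresponding proportions is at most $\xi$, so every interval $I$ satisfies
$$\mu(I)\mu'(I)\le C\min(|I|^{L+1},|I|^2).\tag{4.2}$$

Let $\mu_{\lambda,\omega}(A)=\mu(\lambda A+\omega)$, and define $\mu'_{\lambda,\omega}$ likewise. These measures have the same doubling constants as $\mu$ and $\mu'$. Set
$$\mathfrak m=\int_0^\infty\!\!\int_0^1\mu_{\lambda,\omega}\times\mu'_{\lambda,\omega}\ d\omega\,\frac{d\lambda}{\lambda^{L+1}}.$$
By (4.2), $\mathfrak m(\Delta(t,t'))$ is finite. It is an even function of $t-t'$, homogeneous of degree $L$, and positive for $t\ne t'$. After multiplying $\mathfrak m$ by a constant, it equals $(t-t')^L$.

Now multiply $\mu_{\lambda,\omega}$ by $\eta$ on $(-\infty,0)$, and $\mu'_{\lambda,\omega}$ by $\eta$ on $(0,\infty)$. The doubling constants grow by a factor of at most $1/\eta$. Thus the same average of the new kernels (4.1) gives matrices in $\mathcal K_E(\mathcal S_\alpha^1)$, with $\alpha=\alpha(L,\eta)>0$.

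If $tt'\ge0$, this average is $\eta(t-t')^L$. If $tt'<0$, the triangle splits into $\Delta(t,0)$, $\Delta(0,t')$ and a rectangle of $\mathfrak m$-measure $X(|t|,|t'|)$. The two triangles receive weight $\eta$. The rectangle receives weight $1$ if $t>0$ and $\eta^2$ if $t<0$. In every case the average is $\kappa_\eta(t,t')$. ∎

The term $\eta(t-t')^L$ vanishes to high order on the diagonal. This allows us to add copies of $\kappa_\eta$ at arbitrarily many scales with a bounded total error.

### 4.2 Decomposition of a Bregman matrix

Fix a regular $g\in\mathcal S_\beta^n$ with $\beta>0$. Write $D=D_g$ and $p=1+1/\beta$. In this subsection, constants depend only on $n$ and $\beta$.

By Lemma 3.8(iii), Fact 2.5 applies to $D(x,y)+D(y,x)$. We obtain an exponent $\nu\ge2p$, a metric $\varrho$ and a constant $c_0>0$ with
$$2c_0\varrho^\nu\le D\le C\varrho^\nu.$$
By Lemma 3.8(iv), a $\varrho$-ball of radius $Hs$ contains at most $C(H)$ points that are $s$-separated. We refer to this as the *packing property*. Fix an even integer $L>\nu$.

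Let $E\subset\mathbb R^n$ be finite, with at least two points. All balls below are $\varrho$-balls in $E$. For functions on a subset of $E$, and on a product of two subsets, define respectively
$$|u|_r=\sup|u|+r\operatorname{Lip}(u),\qquad |k|_r=\inf\Big\{\sum_l|u_l|_r|v_l|_r:\ k=\sum_lu_l\otimes v_l\Big\}.$$
Both norms are submultiplicative.

A *kernel* is a function on $E\times E$ that vanishes on the diagonal. For $x\ne y$ and $r=\varrho(x,y)$, we call $B(x,r/4)\times B(y,r/4)$ a *box of size $r$*. We norm the space of kernels by
$$\|k\|=\max\big\{r^{-\nu}\,\big|k|_Q\big|_r:\ Q\text{ is a box of size }r\big\}.$$

**Lemma 4.2.** *One has $\|D\|\le C_1$, where $C_1$ does not depend on $E$.*

*Proof.* On a box of size $r$ we have $0\le D\le Cr^\nu$. Since $\nu/p\ge2$, Lemma 3.8(iii) gives, for points of the box,
$$|D(x,y)-D(x',y)|\le Cr^{\nu-2}\varrho(x,x')^2,\qquad|D(x,y)-D(x,y')|\le Cr^{\nu-2}\varrho(y,y')^2.$$
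The mixed difference $D(x,y)-D(x',y)-D(x,y')+D(x',y')$ is bounded by twice each right-hand side. It is therefore bounded by $Cr^{\nu-2}\varrho(x,x')\varrho(y,y')$. Consequently,
$$|D(\cdot,y)|_r\le Cr^\nu,\qquad|D(\cdot,y)-D(\cdot,y')|_r\le Cr^{\nu-1}\varrho(y,y').$$

The functions $D(\cdot,y)$ lie in the span of $g$ and the affine functions, which has dimension at most $n+2$. Take an Auerbach basis $u_l$ of this space for $|\cdot|_r$, and let $v_l(y)$ be the coordinates of $D(\cdot,y)$. Then $D=\sum_lu_l\otimes v_l$ and $|v_l|_r\le Cr^\nu$. ∎

Set $A=25(C_1+c_0)/c_0$. Next we construct a Whitney partition of unity made of products.

**Lemma 4.3.** *There is a finite family of indices $R$, with scales $s_R\in2^{\mathbb Z}$, centres $c_R,c'_R\in E$ and functions $a_R,b_R\ge0$ on $E$, such that:*

(i) *$\sum_R(a_R\otimes b_R)^{L-1}=1$ off the diagonal;*

(ii) *$As_R<\varrho(c_R,c'_R)\le3As_R$;*

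(iii) *$a_R$ and $b_R$ vanish outside $B_R=B(c_R,2s_R)$ and $B'_R=B(c'_R,2s_R)$, respectively, and $|a_R|_{s_R},|b_R|_{s_R}\le C$;*

(iv) *at most $C(H)$ indices of scale $s$ have $c_R$ in a given ball of radius $Hs$.*

*Proof.* For $s\in2^{\mathbb Z}$, choose a maximal $s$-separated set $N_s\subseteq E$. For $c\in N_s$, let
$$\chi_c=\Big(1-\frac{\varrho(\cdot,c)}{2s}\Big)_+,\qquad\psi_{s,c}=\chi_c\Big(\sum_{e\in N_s}\chi_e^{L-1}\Big)^{-1/(L-1)}.$$
At each point some $\chi_e$ is at least $1/2$, and by the packing property at most $C$ of them are nonzero. Hence $\sum_c\psi_{s,c}^{L-1}=1$ and $|\psi_{s,c}|_s\le C$. Define
$$\theta_s=\sum_{c,c'\in N_s,\ \varrho(c,c')>As}(\psi_{s,c}\otimes\psi_{s,c'})^{L-1}.$$
Then $\theta_s=1$ where $\varrho\ge(A+4)s$, and $\theta_s=0$ where $\varrho\le(A-4)s$. Since $A\ge12$, we have $\theta_s\theta_{2s}=\theta_{2s}$. Telescoping gives $\sum_s\theta_s(1-\theta_{2s})=1$ off the diagonal.

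The function $1-\theta_{2s}$ is the analogous sum over $e,e'\in N_{2s}$ with $\varrho(e,e')\le2As$. Expand the products. For $R=(s,c,c',e,e')$, set
$$a_R=\psi_{s,c}\psi_{2s,e},\qquad b_R=\psi_{s,c'}\psi_{2s,e'},$$
and keep the finitely many indices with $a_R\otimes b_R\ne0$. For these, $\varrho(c,c')\le2As+12s\le3As$. This proves (i)–(iii), and (iv) follows from the packing property. ∎

Let $\mathcal P$ be the set of kernels
$$k=\sum_Rs_R^\nu\,z_R^{L-1}\otimes w_R,\tag{4.3}$$
where $z_R,w_R\ge0$ are functions on $E$ that vanish outside $B_R,B'_R$, respectively, and satisfy $|z_R|_{s_R},|w_R|_{s_R}\le1$.

**Lemma 4.4.** *If $\|k\|\le c_0$, then $D+k\in C_2\operatorname{conv}\mathcal P$.*

*Proof.* Let $G=D+k$. Fix $R$, and write $s,c,c'$ for its scale and centres. Set $r=\varrho(c,c')$. Then $c_0r^\nu\le G(c,c')\le Cs^\nu$, and $B_R\times B'_R$ lies in the box centred at $(c,c')$.

If $|u|_r\le1$, then on $B_R$ we have $|u|_s\le1$ and $|u-u(c)|_s\le3/A$. The same holds on $B'_R$. Applying this to decompositions of $G$ on the box, we obtain on $B_R\times B'_R$
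$$\Big|\frac G{G(c,c')}-1\Big|_s\le\frac{6(C_1+c_0)}{Ac_0}<\frac14.$$
On this set, $G/G(c,c')$ is therefore a convex combination of functions
$$1+u\otimes v=\tfrac12(1+u)\otimes(1+v)+\tfrac12(1-u)\otimes(1-v),\qquad|u|_s,|v|_s\le\tfrac12.$$

Multiply by $(a_R\otimes b_R)^{L-1}$. Each resulting product has the form $z^{L-1}\otimes w$, where
$$z=a_R(1\pm u)^{1/(L-1)},\qquad w=b_R^{L-1}(1\pm v).$$
By Lemma 4.3(iii), their extensions by zero satisfy $|z|_s,|w|_s\le C$ on $E$. Summing over $R$ and using Lemma 4.3(i) completes the proof. ∎

**Lemma 4.5.** *Let $0<\varepsilon\le1/2$ and $\alpha=\alpha(L,\varepsilon^2)$. Every $k\in\mathcal P$ lies within distance $C_3\varepsilon$ of $\mathcal K_E(\mathcal S_\alpha^1)$.*

*Proof.* Write $k$ as in (4.3) and set $t_R=z_R-\varepsilon w_R$. The supports of $z_R$ and $w_R$ are disjoint, so
$$\frac{\kappa_{\varepsilon^2}(t_R(x),t_R(y))}{L\varepsilon(1-\varepsilon^2)}=z_R(x)^{L-1}w_R(y)+\varepsilon Y_R(x,y).$$
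Here $Y_R$ is a linear combination of $(t_R\otimes1-1\otimes t_R)^L$ and the *mixed terms*
$$z_R^i\otimes w_R^{L-i},\qquad w_R^i\otimes z_R^{L-i}\qquad(1\le i<L).$$
The coefficients do not depend on $R$ and are bounded in terms of $L$. By Lemma 4.1, it suffices to prove $\|\sum_Rs_R^\nu Y_R\|\le C$.

Fix a box of size $r$ and consider the indices of one scale $s$. The supports of $z_R$ and $w_R$ both lie in $B(c_R,4As)$.

*Case 1: $s<r/(16A)$.* The union of these supports meets at most one of the two balls of the box. On the box, the mixed terms vanish and the remaining term equals $t_R^L\otimes1+1\otimes t_R^L$. By Lemma 4.3(iv), the sum of $t_R^L$ over this scale has $|\cdot|_s$-norm at most $C$, and hence $|\cdot|_r$-norm at most $Cr/s$. This scale contributes at most $Cs^{\nu-1}r$.

*Case 2: $s\ge r/(16A)$.* By Lemma 4.3(iv), at most $C$ of the $Y_R$ are nonzero on the box. Subtracting from $t_R$ its value at one point of the box gives $|t_R\otimes1-1\otimes t_R|_r\le Cr/s$. The mixed terms have norm at most $C$. They vanish on the box if $s>r$, because the two supports are then more than $3r/2$ apart. This scale contributes at most $Cs^\nu(r/s)^L$.

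Since $1<\nu<L$, the sum over all dyadic scales is at most $Cr^\nu$. ∎

### 4.3 The superposition theorem

**Theorem 4.6.** *For every $n\ge1$ and $\beta\in(0,1]$, there is $\alpha>0$ such that $\mathcal S_\beta^n\subseteq\langle\mathcal S_\alpha^1\rangle$.*

*Proof.* Choose $\varepsilon\in(0,1/2]$ with $C_2C_3\varepsilon\le c_0$, and let $\alpha=\alpha(L,\varepsilon^2)$. This number depends only on $n$ and $\beta$.

Take $g$ and $E$ as in Section 4.2. Let $\Lambda$ be a linear functional of norm one on kernels that is nonnegative on $\mathcal K_E(\mathcal S_\alpha^1)$. By Lemma 4.5, $\Lambda\ge-C_3\varepsilon$ on $\mathcal P$. Choose $k$ with $\|k\|=c_0$ and $\Lambda(k)=-c_0$. Lemma 4.4 gives
$$\Lambda(D)-c_0=\Lambda(D+k)\ge-C_2C_3\varepsilon\ge-c_0.$$
Thus $\Lambda(D)\ge0$, and by separation $D\in\mathcal K_E(\mathcal S_\alpha^1)$. Proposition 3.4 yields $g\in\langle\mathcal S_\alpha^1\rangle$. The nonregular members of $\mathcal S_\beta^n$ follow by epiconvergence. ∎

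## 5 The number of variables needed on $\mathbb R^n$

We now hold $\alpha\in(0,1]$ fixed and let $n$ grow. We construct Bregman inequalities that hold on $\mathcal S_\alpha^d$ and exclude a small perturbation of $q$ on $\mathbb R^n$. They compare a Gaussian average with an average over a finite sample.

Let $p=1+1/\alpha$ and $r=2p$, let $\theta$ be as in Fact 2.6, and set
$$b=\frac\pi{2\theta}>1,\qquad\delta=n^{-1/(2b)},\qquad\rho=1-\delta,\qquad k=\lceil n^{2/3}\rceil.$$
In Sections 5.1 and 5.2, $n$ is sufficiently large in terms of $\alpha$, and $1\le d\le n$. Constants and $o(n)$ terms depend only on $\alpha$. The space of polynomials of degree less than $k$ has dimension at most $(n+1)^k=e^{o(n)}$.

### 5.1 Replacing auxiliary variables by polynomials

The conformal mapping device in the next proof comes from work on tail spaces by Mendel and Naor [18] and by Eskenazis and Ivanisvili [8].

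**Lemma 5.1.** *There is an operator $\Pi=\sum_{j<k}m_jJ_j$, with real coefficients satisfying $m_0=1$, $m_1=\rho$ and $|m_j|\le2$, such that $T_\rho-\Pi$ has norm at most $n^{-3}$ on both $L^r(\gamma)$ and $L^{r'}(\gamma)$.*

*Proof.* Set $\zeta(w)=((1+w)/(1-w))^b$ and $\psi=(\zeta-1)/(\zeta+1)$. The function $\psi$ maps $\Omega$ conformally onto the unit disc, extends continuously to the boundary, and vanishes at $0$. Moreover, $0<\psi(\rho)\le1-(\delta/2)^b$, so
$$\eta:=\psi(\rho)^k\le\exp(-2^{-b}n^{1/6}).$$
Let $\omega$ be harmonic measure on $\partial\Omega$ at $\rho$, and define
$$R=\eta\int_{\partial\Omega}\psi(w)^{-k}T_w\,d\omega(w).$$
By Fact 2.6(iii), $R$ has norm at most $\eta$ on both spaces. It has the form $\sum_j\lambda_jJ_j$ with $|\lambda_j|\le\eta$, and the $\lambda_j$ are real by symmetry. For $j\ge k$, the function $w^j\psi(w)^{-k}$ is holomorphic in $\Omega$, so $\lambda_j=\rho^j$.

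Take $\Pi=T_\rho-R+\lambda_0J_0+\lambda_1J_1$. By Hölder's inequality, $J_0$ and $J_1$ have norm at most $Cn$. Hence $\|T_\rho-\Pi\|\le Cn\eta\le n^{-3}$. ∎

Operators act coordinatewise on vector-valued functions. A function is *simple* if it is measurable and takes finitely many values.

**Lemma 5.2.** *There is $B=e^{o(n)}\ge1$ with the following property. Let $f\in\mathcal S_\alpha^d$ be regular with $f(0)=0$ and $\nabla f(0)=0$. Let $y:\mathbb R^n\to\mathbb R^d$ be simple with $\mathbb Ef(y)=1$, and set $P=\Pi y$. Then*
$$\mathbb Ef(P)\le1+\delta,\qquad f(P(x))\le B\quad\text{for }\|x\|\le n.$$
*Furthermore, let $F(z)=\max(f(z),f(-z))$, and let $\|\cdot\|_{[t]}$ be the norm with unit ball $\{F\le t\}$. The Hermite coefficients of $P$ satisfy $\sum_\kappa\|P_\kappa\|_{[1]}\le B$.*

*Proof.* Lemma 3.8(i) and (ii) give $f\le F\le Cf$ and
$$\|z\|_{[t]}\le(F(z)/t)^{1/p}\ \text{ if }F(z)\le t,\qquad\|z\|_{[t]}\le(F(z)/t)^{1/p'}\ \text{ if }F(z)>t.\tag{5.1}$$
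Let $\tau=2n^{-2}$ and $U=(\Pi-T_\rho)/\tau$. By Lemma 5.1 and Fact 2.3, $U$ has norm at most $1/2$ on $L^r$ and $L^{r'}$ with values in any $d$-dimensional normed space.

As in the Marcinkiewicz interpolation theorem, split $y$ according to whether $F(y)\le t$. Chebyshev's inequality for the two parts and (5.1) give
$$\gamma\{F(Uy)>t\}\le\mathbb E\Big[\Big(\frac{F(y)}t\Big)^2\mathbf 1_{F(y)\le t}+\Big(\frac{F(y)}t\Big)^{r'/p'}\mathbf 1_{F(y)>t}\Big].$$
Since $r'<p'$, integration over $t>0$ yields $\mathbb EF(Uy)\le C\,\mathbb EF(y)\le C$.

Now $P=T_\rho y+\tau Uy$. Convexity, Lemma 3.8(i) and Jensen's inequality give
$$\mathbb Ef(P)\le(1-\tau)^{1-p}\,\mathbb Ef(T_\rho y)+\tau\,\mathbb Ef(Uy)\le1+C\tau\le1+\delta.$$

By (5.1), $\mathbb E\|y\|_{[1]}^{r'}\le1+\mathbb EF(y)\le C$. Hölder's inequality and Fact 2.6(ii) give $\|P_\kappa\|_{[1]}\le C^k$, so the sum of these norms is $e^{o(n)}$.

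The Hermite polynomial of degree $j$ in one variable is $\mathbb E(t+iG)^j/\sqrt{j!}$, with $G$ standard normal. Hence $|H_\kappa(x)|\le(2n)^k$ for $|\kappa|<k$ and $\|x\|\le n$. For such $x$,
$$f(P(x))\le\max(1,\|P(x)\|_{[1]})^p\le e^{o(n)}.\qquad∎$$

### 5.2 A Jensen inequality with signed weights

With $C_0$ from Lemma 3.8, set
$$m=\big\lceil(2+\log_2B)(C_0/\delta)^{d/2}\big\rceil,\qquad N=\big\lceil e^n(C_0/\delta)^{d/2}\big\rceil.$$
Draw $x_1,\dots,x_N$ independently from $\gamma$, and let $\widehat{\mathbb E}$ denote the average over these points. Each of the following holds with probability tending to one:

(A) $\|x_s\|\le n$ for all $s$;

(B) $|\widehat{\mathbb E}H_\kappa|\le e^{-n/4}$ for $0<|\kappa|<k$;

(C) $|\widehat{\mathbb E}\mathbf 1_O-\gamma(O)|\le e^{-n/4}$ for every union $O$ of $m$ sets $\{\pi>0\}$, where each $\pi$ is a polynomial of degree less than $k$.

Indeed, (A) fails with probability at most $N2^{n/2}e^{-n^2/4}$, and $\log N=O(n\log n)$. By Chebyshev's inequality, (B) fails with probability at most $(n+1)^ke^{n/2}/N$. For (C), use Markov's inequality and Fact 2.7, in which $V/N\le e^{-n+o(n)}$.

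Fix a sample with all three properties. Set $\sigma=1-7\delta$, and define a linear operator $M$ by
$$(My)_s=\mathbb Ey+\sigma\big(\Pi y(x_s)-\widehat{\mathbb E}\,\Pi y\big)\qquad(1\le s\le N).$$
It fixes constants, and the average of $(My)_s$ over $s$ is $\mathbb Ey$.

**Proposition 5.3.** *Let $f\in\langle\mathcal S_\alpha^d\rangle$ be finite and differentiable, in any dimension. Every simple function $y$ on $\mathbb R^n$ with values in the domain of $f$ satisfies*
$$\frac1N\sum_sf((My)_s)\le\mathbb Ef(y).\tag{5.2}$$

*Proof.* First let $f$ be a regular member of $\mathcal S_\alpha^d$. Inequality (5.2) is unaffected by translating $f$ and $y$ together, adding an affine function to $f$, or rescaling $f$. It is trivial if $y$ is almost everywhere constant. We may therefore assume that $\mathbb Ey=0$ and that the hypotheses of Lemma 5.2 hold.

For each integer $j$ with $0\le j\le\lceil\log_2B\rceil$, choose a maximal subset of $\{f\le2^j\}$ whose distinct points satisfy $D_f(z,z')+D_f(z',z)\ge\delta2^j$. By Lemma 3.8(iv), there are at most $m$ points in all. Let $\ell_i$ be the tangent affine functions of $f$ at these points.

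Suppose $f(z)\le B$. The least $j\ge0$ with $f(z)\le2^j$ satisfies $2^j\le1+2f(z)$. By maximality,
$$(1-2\delta)f(z)-\delta\le\max_i\ell_i(z)\le f(z).\tag{5.3}$$

Let $h=\min(B,(\max_i\ell_i\circ P)_+)$, so that $0\le h\le f(P)$. For $0\le t<B$, the set $\{h>t\}$ is of the kind in (C). Integrating over $t$ gives
$$\widehat{\mathbb E}h\le\mathbb Eh+Be^{-n/4}\le1+2\delta.$$
By (A) and Lemma 5.2, (5.3) applies at every $P(x_s)$. Thus
$$\widehat{\mathbb E}f(P)\le\frac{1+3\delta}{1-2\delta}\le1+6\delta.$$

The constant Hermite coefficient of $P$ is zero, so (B) gives $\|\widehat{\mathbb E}P\|_{[1]}\le Be^{-n/4}\le\delta$. By convexity, $f(-\sigma\widehat{\mathbb E}P/(7\delta))\le1/7$. Using convexity once more,
$$\frac1N\sum_sf((My)_s)\le\sigma\,\widehat{\mathbb E}f(P)+7\delta\,f\Big(-\frac{\sigma\widehat{\mathbb E}P}{7\delta}\Big)\le(1-7\delta)(1+6\delta)+\delta\le1.$$
This proves (5.2) for the regular members of $\mathcal S_\alpha^d$, which include $q$.

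To pass to the calculus they generate, fix a finite measurable partition $(O_j)$ of $\mathbb R^n$, and set $M_{sj}=(M\mathbf 1_{O_j})_s$. Then $\sum_jM_{sj}=1$ and $\frac1N\sum_sM_{sj}=\gamma(O_j)$. For a finite differentiable $f$, a function $y=\sum_jy_j\mathbf 1_{O_j}$ and arbitrary points $z_s$, it follows that
$$\frac1N\sum_{s,j}M_{sj}D_f(y_j,z_s)=\mathbb Ef(y)-\frac1N\sum_sf((My)_s)+\frac1N\sum_sD_f((My)_s,z_s).$$
The last sum is nonnegative, and vanishes when $z_s=(My)_s$. Hence (5.2) for this partition is equivalent to the Bregman inequality stating that the left-hand side is nonnegative. By Theorem 3.5, that inequality holds on all of $\langle\mathcal S_\alpha^d\rangle$. ∎

### 5.3 A well-conditioned function that cannot be generated

**Theorem 5.4.** *For every $\alpha\in(0,1]$ and $K>1$, there is $C=C(\alpha,K)$ with the following property. If $n\ge2$ and*
$$1\le d\le n-\frac{Cn}{\log n},$$
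*then some $K$-conditioned function on $\mathbb R^n$ does not belong to $\langle\mathcal S_\alpha^d\rangle$.*

*Proof.* By enlarging $C$, we may assume that $n$ is large. Applying $M$ to the identity map of $\mathbb R^n$ gives the points
$$w_s=\sigma\rho\,(x_s-\widehat{\mathbb E}x).$$
By (B), $\widehat{\mathbb E}\|x\|^2\ge n-1$ and $\|\widehat{\mathbb E}x\|\le1$. Therefore
$$\frac1N\sum_sq(w_s)\ge(1-16\delta)\frac{n-2}2\ge\frac n2-9\delta n.\tag{5.4}$$

Choose $a\in(0,1/2)$ with $(1+2a)/(1-2a)=K$. Following Lasry and Lions [16], we take the Moreau envelope of a semiconvex function:
$$v(x)=\max_s\big(20\delta n-aq(x-w_s)\big)_+,\qquad u=e_{2a}v,\qquad g=q+u.$$
The function $u-2aq$ is an infimum of affine functions, so it is concave. Also,
$$(u+2aq)(x)=\inf_z\{(v+aq)(z)+aq(2x-z)\}$$
is convex, because $v+aq$ is convex. Thus $g/(1-2a)$ is $K$-conditioned, and in particular differentiable.

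We have $0\le u\le v\le20\delta n$ and $u(w_s)=20\delta n$. By (5.4),
$$\frac1N\sum_sg(w_s)\ge\frac n2+11\delta n.\tag{5.5}$$

A ball of radius $R$ has Gaussian measure at most $(2\pi)^{-n/2}$ times its volume, and hence at most $(eR^2/n)^{n/2}$. The set $\{v>0\}$ is a union of $N$ balls with $R^2=40\delta n/a$. For a constant $C'=C'(\alpha,K)$, it follows that
$$\gamma\{v>0\}\le N(40e\delta/a)^{n/2}\le e^{C'n}\delta^{(n-d)/2}=\exp\Big(C'n-\frac{(n-d)\log n}{4b}\Big).$$
This is at most $1/2$ when $C\ge4b(C'+1)$. Consequently,
$$\mathbb Eg\le\frac n2+10\delta n.\tag{5.6}$$

Suppose that $g\in\langle\mathcal S_\alpha^d\rangle$. Apply Proposition 5.3 to simple functions $y$ that converge pointwise to the identity and satisfy $\|y(x)\|\le\|x\|$. Since $g$ has quadratic growth and $My$ depends on finitely many Hermite coefficients of $y$, dominated convergence gives $\frac1N\sum_sg(w_s)\le\mathbb Eg$. This contradicts (5.5) and (5.6). ∎

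## 6 Applications

### 6.1 Testing a library

Theorem 3.7 reduces universality to a comparison at two points.

**Example 6.1.** Each of $|t|$, $e^t$, $\log(1+e^t)$, $t\log t$, $-\log t$ and the Huber function is universal on its own. In each case, hold one point fixed and let the other tend to $+\infty$. For $|t|$ and the Huber function, take the fixed point to be $(0,0)$. The ratio of the smaller Bregman distance to the larger tends to zero.

**Example 6.2.** For fixed $\ell$, the library of all convex polynomials of degree at most $\ell$, in any number of variables, is not universal. Indeed, let $\varphi$ be the restriction of such a polynomial to a segment parametrized by $[0,1]$. The two Bregman distances between the endpoints are
$$\int_0^1t\,|\varphi''(t)|\,dt\qquad\text{and}\qquad\int_0^1(1-t)\,|\varphi''(t)|\,dt.$$
These are two norms of $\varphi''$ on a finite-dimensional space, so their ratio is bounded in terms of $\ell$. For instance, no function in Example 6.1 is an epigraphical limit of value functions of convex quartic programs with affine equality constraints, whatever their size.

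### 6.2 Between the linear-quadratic functions and all convex functions

**Corollary 6.3.** *The classes $\mathcal S_\alpha$, $0<\alpha\le1$, form a strictly decreasing chain of calculi ending at $\mathcal Q$. Every calculus other than $\Gamma$ lies in one of them. In particular, there is no maximal proper calculus.*

*Proof.* The function $t_+^2+\alpha^{-2}t_-^2$ has coefficient exactly $\alpha$ [19, Remark 3.1]. The remaining statements follow from Theorem 3.7. ∎

**Corollary 6.4.** *Let $\mathcal F$ be a library whose members have boundedly many variables; for example, let $\mathcal F$ be finite. The following are equivalent:*

(i) *$\mathcal F$ is universal;*

(ii) *for some $K>1$, the calculus $\langle\mathcal F\rangle$ contains every $K$-conditioned function in every dimension;*

(iii) *$\inf_{f\in\mathcal F}\alpha(f)=0$.*

*Proof.* Theorem 3.7 gives (i)⇔(iii), and (i)⇒(ii) is immediate. If (iii) fails, adding dummy variables gives $\langle\mathcal F\rangle\subseteq\langle\mathcal S_\alpha^d\rangle$ for some $\alpha>0$ and $d$. Theorem 5.4, with $n$ large, shows that (ii) fails. ∎

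**Remark 6.5.** Every $K$-conditioned function belongs to $\mathcal S_{1/K}$. By Corollary 6.4, no class $\mathcal S_\alpha$ with $0<\alpha<1$ is generated by functions of boundedly many variables. In contrast, $\mathcal Q$ is generated by $t^2$ and $\Gamma$ by $|t|$. The corollary also shows that for $\beta<1$, the coefficient $\alpha$ in Theorem 4.6 must tend to zero as $n\to\infty$.

## 7 Conclusion

The classes of convex functions that share the stability of the generalized linear-quadratic class were characterized by Bregman inequalities. A single number, the infimum of the symmetry coefficients, was shown to decide whether a library is universal. In fixed dimension, the functions with symmetry coefficient bounded below are generated by a non-universal library on $\mathbb R$. As the dimension grows, generators with a fixed positive coefficient need almost all $n$ variables to produce the well-conditioned functions on $\mathbb R^n$.

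Two quantitative questions are not settled here: the best dependence of $\alpha$ on $n$ in Theorem 4.6, and whether the term $Cn/\log n$ in Theorem 5.4 can be reduced.
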